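# Hypothesis Testing in Sparse Instrumental Variables Regression When Genes Outnumber Their Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic markers can serve as instruments for testing the effects of gene expressions on a phenotype. Standard root-$n$ tests require the genetically predicted expressions to have an invertible covariance matrix, which is impossible when the $p$ genes outnumber the $q$ markers. This paper asks how small an effect can still be detected when the first stage is sparse and at most $s$ genes affect the phenotype.

For locally tree-like gene–marker networks, we show that the answer is governed by a combinatorial *load* attached to each gene, whatever the first-stage effect sizes. Apart from an arbitrarily small fraction of exceptions, genes with load bounded below one can be tested at rate $n^{-1/2}$. For genes with load bounded above one, every test loses a power of $s$.

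For regular networks with equal effect sizes we find the minimax rate up to constants. It is $n^{-1/2}$, $\sqrt{\log s/n}$ or $s^\tau/\sqrt n$ according as $p<q$, $p=q$ or $p>q$, with an explicit $\tau$. When each gene draws its markers at random, root-$n$ testing breaks down exactly at the cuckoo hashing threshold for $p/q$, which is smaller than one.

## 1 Introduction

Studies that measure genotypes, gene expressions and a phenotype on the same individuals can address unmeasured confounding by using the genotypes as instrumental variables (IV). Lin, Feng and Li (2015) developed two-stage penalized estimation for this setting. Lu and Li (2019) proposed tests for single coefficients, together with multiple testing procedures.

The theory of Lu and Li (2019) uses the precision matrix of the predicted expressions, which exists only if $p\le q$. Their yeast data, however, contain $p=813$ genes and $q=585$ markers. Their simulations all have $p=q$, with each gene regulated by ten randomly chosen markers. The root-$n$ procedures of Gold, Lederer and Tao (2020) and Belloni, Hansen and Newey (2022) also need at least as many instruments as regressors. It is therefore natural to ask which genes can be tested, and at what rate, when a sparse first stage provides too few instruments.

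Sparsity of the gene effects can restore identification when $p>q$ (Pfister and Peters, 2022). Valid confidence sets and consistent estimators are available in that case (Gautier and Rose, 2011; Huang, Pfister and Bowden, 2024), but these works do not determine the optimal testing rate. In linear regression with a well-conditioned design, the rate is $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017), so sparsity has no effect on it when $s\log p\lesssim\sqrt n$. We will see that IV regression can behave differently throughout that range.

This paper gives three results. Theorem 1 is a gene-by-gene order condition that separates root-$n$ testing from polynomially slower testing, for irregular networks with arbitrary effect sizes. Theorem 2 gives the minimax rate on regular networks, with no logarithmic gap, and shows that the exponent in Theorem 1 cannot be improved. Theorem 3 locates the threshold for the simulation design of Lu and Li (2019).

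The closest mathematical work is that of Guruswami, Manohar and Mosheiff (2021), who built sparse approximate null vectors for biregular $\pm1$ matrices from tree neighborhoods. We use their vector in Theorem 2. A shallow weighted variant appears in Huang, Rudelson and Tikhomirov (2026). Our Lemma 1 produces geometrically decaying vectors for arbitrary weights and irregular degrees from a Hall-type condition alone. It modifies the variance recursion of Gaussian belief propagation (Weiss and Freeman, 2001), and its double counting is in the spirit of Bordenave, Lelarge and Salez (2011). Our lower bounds use moment matching (Cai and Low, 2011) and the fact that sparse contamination can conceal a shift (see Kotekal and Gao, 2024).

Section 2 introduces the model, the loads and two tests. Section 3 states the theoretical results. Section 4 treats the random design and comments on the yeast data. Section 5 discusses limitations, and Section 6 contains all proofs.

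## 2 IV Models and Proposed Tests

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_0$ for the size of the support of $x$, and $\mathbf 1_i$ for the $i$th unit vector. The level $\alpha\in(0,1/4]$ is fixed. Positive constants $c,C$ may change between occurrences. They depend on $\alpha$ and on the fixed parameters in each statement, but not on $n,p,q,s$. The notation $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 Sparse IV Model and Minimax Separation

We observe $Y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{n\times q}$ satisfying
$$
Y=X\beta+\eta,\qquad X=Z\Gamma+E .
$$
The rows of $Z$ are i.i.d. $N(0,\Sigma_Z)$. The rows of $(E,\eta)$ are i.i.d. $N(0,\Sigma_e)$ and independent of $Z$. The parameter space is
$$
\Theta=\{(\beta,\Sigma_e):\ \|\beta\|_0\le s,\ \|\beta\|_1\le1,\ \Sigma_e\succ0,\ \max_j(\Sigma_e)_{jj}\le2\}.
$$

The *minimax separation* $\rho_i$ of gene $i$ is the infimum of those $\rho>0$ for which some test has, uniformly over $\Theta$, size at most $\alpha$ when $\beta_i=0$ and power at least $1-\alpha$ when $|\beta_i|\ge\rho$. Tests in this definition may be randomized and may use $\Gamma$ and $\Sigma_Z$. The tests proposed below use $\Sigma_Z$ but not $\Gamma$.

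### 2.2 The Gene–Marker Network and the Load of a Gene

The *network* is the bipartite graph joining marker $a$ to gene $j$ whenever $\Gamma_{aj}\ne0$. Let $\partial J$ be the set of neighbors of a vertex set $J$. Throughout, $d\ge2$ bounds the number of markers of a gene, $K\ge2$ bounds the number of genes of a marker, and
$$
B=(d-1)(K-1),\qquad L_s=\lceil 2\log s/\log B\rceil .
$$

A vertex is *tree-like to depth $L$* if the vertices within distance $2L+1$ of it induce a tree. When this tree is rooted at a gene, *level $\ell$* consists of the genes at distance $2\ell$ and the markers at distance $2\ell+1$.

For $\lambda>0$, let $J_\lambda$ be the largest set of genes maximizing the supermodular function
$$
J\longmapsto |J|-\lambda|\partial J| .
$$
The sets $J_\lambda$ decrease in $\lambda$ and can be computed by minimum cuts. The *load* of a gene is the value of $\lambda$ at which it leaves $J_\lambda$. This is the classical decomposition used in load balancing (Hajek, 1990), which refines that of Dulmage and Mendelsohn (1958).

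The load is a local version of the ratio $p/q$. If all genes have degree $d$ and all markers have degree $K$, every load equals $K/d=p/q$.

### 2.3 A Test for General Networks

Let $M\ge1$ be the constant in assumptions (A1) and (A2) below. Split the sample into two halves and put
$$
\check\Gamma=\tfrac2n\Sigma_Z^{-1}Z_{(1)}^\top X_{(1)},\qquad \hat\gamma=\tfrac2n\Sigma_Z^{-1}Z_{(2)}^\top Y_{(2)} .
$$
Obtain $\hat\Gamma$ from $\check\Gamma$ by setting to zero all entries of modulus at most $1/(2M)$. Given a pilot estimator $\tilde\beta$ and a tuning parameter $t\in[2,n]$, define
$$
\hat\sigma_i^2=\min_w\big\{\|w\|^2+t\|\hat\Gamma^\top w-\mathbf 1_i\|^2\big\},\qquad
\hat\beta_i=\tilde\beta_i+\hat w^\top(\hat\gamma-\hat\Gamma\tilde\beta),
$$
where $\hat w$ is the minimizer. We reject $\beta_i=0$ when $|\hat\beta_i|>C_1\hat\sigma_i/\sqrt n$, for a sufficiently large constant $C_1$.

This is a one-step correction in the manner of Zhang and Zhang (2014), with a bias-aware critical value as in Armstrong, Kolesár and Kwon (2020). It needs no precision matrix.

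### 2.4 A Test for Regular Networks Using Inverse Regression

Suppose the degrees are exactly $d\ge4$ and $K$, and the nonzero entries of $\Gamma$ are $\pm1$. We regress the instruments on the phenotype and whiten the noise:
$$
W=M^{-1/2}\big(\Sigma_Z^{-1}Z^\top Y/\|Y\|+g'\big),
$$
where $g'\sim N(0,MI-\Sigma_Z^{-1})$ is drawn independently.

Let $L=L_s$ and $H=\lfloor\log_2s\rfloor+1$. Root the network at gene $i$, using $\operatorname{sign}(\hat\Gamma)$ in place of $\Gamma$. For a marker $a$ with parent $j$, put
$$
R_a=\Gamma_{aj}\Big(W_a-\sum_{j'\text{ child of }a}\Gamma_{aj'}\hat b_{j'}\Big).
$$
The values $\hat b_j$ are computed from the leaves to the root.

1. On level $L+H$, set $\hat b_j=0$.
2. On levels $L+H-1,\dots,L$, take the median of $R_a$ over three fixed child markers and soft-threshold it at $K$.
3. On levels $L-1,\dots,0$, average $R_a$ over $d-1$ child markers. The root discards one of its markers.

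We reject when
$$
|\hat b_i|>44K\sqrt{\mathcal V}/\alpha,\qquad \mathcal V=\sum_{\ell=0}^{L}\Big(\frac{K-1}{d-1}\Big)^{\ell}.
$$
If the estimated neighborhood is not such a tree, we do not reject.

Medians and message passing are familiar in sparse recovery (Charikar, Chen and Farach-Colton, 2002; Chandar, Shah and Wornell, 2010). Here the medians remove large nuisance effects, and switching to averages at level $L_s$ yields the optimal rate.

## 3 Theoretical Results

We use the following assumptions.

- **(A1)** The eigenvalues of $\Sigma_Z$ lie in $[1/M,M]$.
- **(A2)** Each column of $\Gamma$ has at most $d$ nonzero entries, with moduli in $[1/M,M]$.
- **(A3)** We have $s\ge2$, $n$ is even, and $n\ge\max\{s^2,C_0\log(pq)\}$ for a sufficiently large $C_0=C_0(\alpha,M,d)$.
- **(B1)** Each marker has at most $K$ neighbors.
- **(B2)** Uniformly over $\Theta$, the pilot satisfies $\|\tilde\beta-\beta\|^2\le t/n$ with probability at least $1-\alpha/4$.

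Assumption (A1) permits linkage disequilibrium. The simulation design of Lu and Li (2019) satisfies (A1) and (A2), and their scaling condition (C2) implies the inequality in (A3) for large $n$. Assumption (B2) always holds with $\tilde\beta=0$ and $t=n$. A better pilot only reduces the depth to which the network must be tree-like. Under (A1)–(A3), every gene has $\rho_i\ge c/\sqrt n$.

### 3.1 A local order condition

The first lemma is deterministic. We regard the rows and columns of a matrix as the vertices of its network, and write $v_{(\ell)}$ for the restriction of $v$ to level $\ell$.

**Lemma 1 (Geometrically decaying solutions).** *Let $G$ be a matrix with $n_r$ rows whose nonzero entries have moduli in $[1/M,M]$. Suppose it has at most $d$ such entries per column and at most $K$ per row. Suppose that $|\partial A|\ge\lambda|A|$ for every set $A$ of rows, and that $\theta>1$ satisfies*
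$$
\frac{K\theta}{K-1+\theta}<\lambda. \tag{1}
$$
*For each $\delta>0$ there is a constant $C$ such that, for every $L\ge1$, the following hold with at most $\delta n_r$ exceptional vertices.*

*(a) If column $i$ is tree-like to depth $L$, there is a vector $v$ supported on levels $0,\dots,L$ with*
$$
v_i=1,\qquad \|v_{(\ell)}\|^2\le C\theta^{-\ell},\qquad \|Gv\|^2\le C\theta^{-L}. \tag{2}
$$

*(b) If row $a$ is tree-like to depth $L$, there is a vector $w$ with $\|w\|^2\le C$ and $\|Gw-\mathbf 1_a\|^2\le C\theta^{-L}$.*

Condition (1) holds whenever $1<\theta<\lambda$. Part (a), applied to a submatrix of $\Gamma$, gives directions that are hard to detect. Part (b), applied to a submatrix of $\Gamma^\top$, gives good instruments.

The vector in (2) has about $B^L$ nonzero entries, so a two-point argument would require $B^L\lesssim s$. The next lemma allows $B^L\asymp s^2$, which doubles the resulting exponent.

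**Lemma 2 (Hiding a dense direction).** *Assume (A1)–(A3). Let $G$ consist of some columns of $\Gamma$, including column $i$, and have at most $K$ nonzero entries per row. Suppose $1<\theta<B$ and that (2) holds for a vector supported on levels $0,\dots,L$, where $L=L_s$. Then $\rho_i\ge c\,\theta^{L/2}/\sqrt n$.*

**Theorem 1 (Local order condition).** *Assume (A1)–(A3) and (B1), and fix $\lambda>1$ and $\delta>0$.*

*(a) Let $\theta\in(1,B)$ satisfy (1). With at most $\delta p$ exceptions, every gene $i\in J_\lambda$ that is tree-like to depth $L_s$ has*
$$
\rho_i\ge c\,s^{\log\theta/\log B}/\sqrt n .
$$

*(b) Let $\theta\in(1,\lambda)$ and assume (B2). The test of Section 2.3 has size at most $\alpha$ for every gene. With at most $\delta p$ exceptions, every gene $i\notin J_{1/\lambda}$ that is tree-like to depth $\lceil\log t/\log\theta\rceil$ has*
$$
\rho_i\le C/\sqrt n,
$$
*and this test attains the bound.*

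*Part (a) remains true if (B1), the loads and tree-likeness refer to the network after deleting some genes. Part (b) remains true if they refer to the network after deleting some markers.*

Thus the support of $\Gamma$ decides, up to the exceptions, on which side of the transition a gene lies. No choice of effect sizes within the range in (A2) can compensate for a load above one.

### 3.2 Minimax rates on regular networks

**Theorem 2 (Three regimes).** *Assume (A1)–(A3). Suppose every gene has exactly $d\ge4$ markers, every marker has exactly $K\ge2$ genes, and the nonzero entries of $\Gamma$ are $\pm1$. If gene $i$ is tree-like to depth $L_s+\lfloor\log_2s\rfloor+1$, then*
$$
\sqrt n\,\rho_i\asymp
\begin{cases}
1, & p<q,\\
\sqrt{\log s}, & p=q,\\
s^{\tau}, & p>q,
\end{cases}
\qquad
\tau=\frac{\log\{(K-1)/(d-1)\}}{\log\{(K-1)(d-1)\}} .
$$
*The test of Section 2.4 attains this rate in all three cases.*

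The rate involves no factor of $\log p$. For a regular network with $p>q$ and *arbitrary* weights satisfying (A2), Theorem 1(a) applies with $\lambda=K/d$. Condition (1) then reads $\theta<(K-1)/(d-1)$, so every exponent below $\tau$ is a lower bound for almost all tree-like genes. Theorem 2 shows that this is sharp: equal effect sizes give the best possible exponent.

## 4 The Random Design and the Yeast Data

Following the simulations of Lu and Li (2019), let the supports of the columns of $\Gamma$ be independent uniform $d$-subsets of the markers. Let $d\ge3$ be fixed and let $p,q\to\infty$ with $p/q\to\phi\in(0,\infty)$. Define
$$
\phi_d=\frac{\xi}{d(1-e^{-\xi})^{d-1}},\qquad\text{where }\xi>0\text{ solves}\quad d=\frac{\xi(1-e^{-\xi})}{1-e^{-\xi}-\xi e^{-\xi}} .
$$

We use the cuckoo hashing theorem of Fountoulakis and Panagiotou (2012) and Frieze and Melsted (2012). It states that the probability that all genes can be matched to distinct adjacent markers tends to one if $\phi<\phi_d$, and to zero if $\phi>\phi_d$. One has $\phi_3\approx0.918$, $\phi_4\approx0.977$, and $\phi_d<1$ for every $d$.

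**Theorem 3 (Sharp threshold).** *Assume (A1)–(A3) in the random design, with arbitrary nonzero entries subject to (A2).*

*(a) If $\phi<\phi_d$, then for each $\delta>0$ there are $c,C>0$ such that, for $s\le p^c$, with probability tending to one at least $(1-\delta)p$ genes have $\rho_i\le C/\sqrt n$.*

*(b) If $\phi>\phi_d$, there are $c,\tau'>0$ such that, for $s\le p^c$, with probability tending to one at least $cp$ genes have $\rho_i\ge c\,s^{\tau'}/\sqrt n$.*

The choice $p=q$ therefore lies on the hard side of the threshold. For $d=10$ it lies there only narrowly, and the theorem does not predict a visible effect at the simulated dimensions.

For the yeast data, the inequality $|J_\lambda|\ge p-\lambda q$ shows that at least $111$ of the $813$ genes have load at least $1.2$, whatever the true network. That network need not be tree-like, so we draw no conclusion about the genes reported by Lu and Li (2019).

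## 5 Discussion

We have shown that, for a sparse and locally tree-like first stage, the order condition for root-$n$ testing applies gene by gene. Where it fails by a margin, sparsity may still identify an effect, but the detectable effect size grows as a power of $s$. The loads depend only on the support of $\Gamma$, so they can be estimated before the phenotype is examined.

Our analysis assumes Gaussian instruments, and the tests require $\Sigma_Z$. The critical values are conservative, and the pilot used for Theorem 3(a) involves a search over supports. Three questions remain open: the exact exponent for unequal weights, the behavior of irregular networks near load one, and the optimal power under false discovery rate control.

## 6 Supplemental Materials

### 6.1 Proof of Lemma 1

**A fixed point.** Put $\nu=\theta^{-L}$. For an edge $e$ joining row $a$ and column $j$, consider the equations
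$$
U_e=\nu+\sum_{e'\ni a,\,e'\ne e}V_{e'},\qquad
Q_e=\frac1{G_e^{2}}\sum_{e'\ni j,\,e'\ne e}\frac{G_{e'}^2}{U_{e'}},\qquad
V_e=\frac1{\max(1,\theta Q_e)} .
$$
By Brouwer's theorem they have a solution with $0<V_e\le1$. Define
$$
P_j=\sum_{e\ni j}\frac{G_e^2}{U_e},\qquad x_e=\frac{V_e}{V_e+U_e},\qquad y_e=\frac{G_e^2}{U_eP_j}=\frac1{1+Q_eU_e}.
$$
The $x_e$ sum to at most one at each row. The $y_e$ sum to one at each non-isolated column.

Let $f(x)=\theta x/\{1+(\theta-1)x\}$. On $[0,1]$ this function is increasing and concave, with $f(0)=0$ and $f(x)\ge x$. If $V_e<1$, then $Q_e=1/(\theta V_e)$ and $y_e=f(x_e)$. If $V_e=1$, then $y_e\le1\le x_e+U_e$. In both cases
$$
y_e\le f(x_e)+U_e. \tag{3}
$$
By Jensen's inequality, padding with zeros if necessary, every row satisfies
$$
\sum_{e\ni a}f(x_e)\le Kf(1/K)=:\lambda_\theta ,
$$
and $\lambda_\theta<\lambda$ by (1).

**Few vertices are exceptional.** For $0<u<1$, let $A(u)$ be the set of rows having an edge with $U_e\le u$. Let $F(u)$ be the set of columns with $P_j\ge1/u$, defined for all $u>0$.

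Take a row in $A(u)$ and such an edge $e$. The column of $e$ has $P_j\ge1/(M^2u)$. Any other edge $e'$ of this row has $V_{e'}\le u<1$, so $Q_{e'}\ge1/(\theta u)$ and its column has $P_{j'}\ge1/(\theta M^2u)$. Hence $\partial A(u)\subseteq F(\theta M^2u)$, and
$$
\lambda|A(u)|\le|F(\theta M^2u)|. \tag{4}
$$

Choose $\epsilon\in(0,1)$ such that $\varrho=(\lambda_\theta+\epsilon)/\{(1-\epsilon)\lambda\}<1$, and put $u'=dM^2u/\epsilon$. At a column in $F(u)$, the edges with $U_e>u'$ carry total $y$-mass at most $dM^2u/u'=\epsilon$. The remaining edges end in $A(u')$. If $u'\le\epsilon/K$, then (3) gives
$$
(1-\epsilon)|F(u)|\le\sum_{e:\,U_e\le u'}y_e\le(\lambda_\theta+\epsilon)|A(u')|. \tag{5}
$$

Put $D=\theta dM^4/\epsilon$. Combining (4) and (5) gives $|A(u)|\le\varrho|A(Du)|$ whenever $Du\le\epsilon/K$. Iterating this and using (5) once more, we find $u>0$, independent of $L$ and $n_r$, such that $|A(u)|+|F(u)|\le\delta n_r$. These are the exceptional vertices.

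**Part (a).** Root the tree at a non-exceptional column $i$ and set $v_i=1$. For a non-root column $j$ with parent edge $e$, write $V_j=V_e$ and define its energy as $G_e^2v_j^2/V_j$.

Consider a row $a$ on a level below $L$, with parent edge $e=(a,j)$. Put $z=G_ev_j$, and for each child $j'$ of $a$ define $v_{j'}$ by
$$
G_{aj'}v_{j'}=-zV_{j'}/U_e .
$$
Then $(Gv)_a=z\nu/U_e$, and
$$
\sum_{j'}\frac{G_{aj'}^2v_{j'}^2}{V_{j'}}+\frac{(Gv)_a^2}{\nu}=\frac{z^2}{U_e}. \tag{6}
$$

Sum the right side over the child rows of $j$. For the root, the sum is $P_i\le1/u$. For any other column, with parent edge $e_0$, it is $G_{e_0}^2v_j^2Q_{e_0}$. This is at most $\theta^{-1}$ times the energy of $j$, because $\theta Q_{e_0}V_{e_0}\le1$.

Let $\mathcal E_\ell$ be the total energy on level $\ell$, and let $r_\ell$ be the sum of $(Gv)_a^2$ over the rows on that level. We have shown that
$$
\mathcal E_1+r_0/\nu\le1/u,\qquad \mathcal E_{\ell+1}+r_\ell/\nu\le\mathcal E_\ell/\theta\quad(1\le\ell<L).
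$$
Since $V_j\le1$, it follows that $\|v_{(\ell)}\|^2\le M^2\mathcal E_\ell\le C\theta^{-\ell}$. It also follows that $\sum_{\ell<L}r_\ell\le C\nu$. Each row on level $L$ has only one neighbor on levels $0,\dots,L$, so $r_L\le dM^2\|v_{(L)}\|^2$. This proves (2).

**Part (b).** Start the same construction at a non-exceptional row $a$, with $z=-1$ and with $S_a=\nu+\sum_{e\ni a}V_e$ in place of $U_e$. The row has at least one edge by hypothesis, so $S_a>u$. Continue for $L$ generations of columns and call the resulting vector $w$.

At the root, (6) holds with $(Gw)_a-1$ in place of $(Gv)_a$ and with right side $1/S_a\le1/u$. The same recursion therefore gives $\|w\|^2\le M^2\sum_\ell\mathcal E_\ell\le C$ and $\|Gw-\mathbf 1_a\|^2\le C\theta^{-L}$. $\square$

### 6.2 Proof of Lemma 2

**A submodel.** Let $E$ and $\xi\in\mathbb R^n$ have independent standard normal entries, and set $\eta=\xi-E\beta$. This error law is admissible when $\|\beta\|_1\le1$. The law of $(Z,X)$ does not depend on $\beta$, and
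$$
Y\mid(Z,X)\sim N(Z\Gamma\beta,I).
$$
The total variation distance between $N(a,I)$ and $N(b,I)$ is at most $\|a-b\|/2$. Comparing an admissible $\beta$ with zero therefore gives
$$
n\|\Sigma_Z^{1/2}\Gamma\beta\|^2\le1/4\quad\Longrightarrow\quad\rho_i\ge|\beta_i|. \tag{7}
$$
In particular, $\rho_i\ge c/\sqrt n$ for every gene.

**One-dimensional priors.** We claim that, for $\mu\in\mathbb R$ and an integer $m\ge1$, there are probability measures $\pi^0,\pi^1$ such that, for $h=0,1$,
$$
\begin{gathered}
\pi^h(\mathbb R\setminus\{0\})\le2m|\mu|,\qquad \int|x|\,d\pi^h\le2m|\mu|,\\
\chi^2\big(\pi^0*N(\mu,1)\,\big\|\,\pi^1*N(0,1)\big)\le C\mu^22^{-m}.
\end{gathered}\tag{8}
$$
If $|\mu|>1/(2m)$, take the point masses $\pi^0=\delta_0$ and $\pi^1=\delta_\mu$.

Otherwise, use Bernstein's inequality $|P'(x)|\le m(1-x^2)^{-1/2}\sup_{[-1,1]}|P|$ for polynomials of degree at most $m$. It shows that the functional $P\mapsto P(\mu)-P(0)$ has norm at most $2m|\mu|$. By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\omega=\omega_+-\omega_-$ on $[-1,1]$ of total variation at most $2m|\mu|$. Taking $P=1$ shows that $\omega_+$ and $\omega_-$ have the same mass $\bar\omega\le m|\mu|$.

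Let $\pi^1=(\delta_0+\omega_+)/(1+\bar\omega)$, and let $\pi^0$ be the translate of $(\delta_\mu+\omega_-)/(1+\bar\omega)$ by $-\mu$. The first two bounds in (8) follow.

The moments $a_k$ of $\delta_\mu-\delta_0-\omega$ vanish for $k\le m$ and satisfy $|a_k|\le3m|\mu|$ for all $k$. The density of $\pi^1*N(0,1)$ is at least $\varphi/(1+\bar\omega)$, where $\varphi$ is the standard normal density. Using $\int\varphi(y-x)\varphi(y-x')/\varphi(y)\,dy=e^{xx'}$, we obtain
$$
\chi^2\le\sum_{k>m}a_k^2/k!\le C\mu^22^{-m}.
$$
This proves (8).

**Product priors.** Let $J=\operatorname{supp}(v)\setminus\{i\}$, and let $\Gamma_J$ denote the corresponding columns. Level $\ell$ contains at most $2B^\ell$ genes, so $|J|\le Cs^2\le Cn$. Also $\|\Gamma_J\|^2\le M^2dK$.

An $n\times k$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt k$. Hence there is a constant $\sigma>0$ such that
$$
\mathcal A=\{\sigma\|Z\Gamma_J\|\le\sqrt n\}
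$$
has probability at least $0.95$.

Put $r=\epsilon\theta^{L/2}$, where $\epsilon$ is a small constant. For $j\in J$ on level $\ell$, apply (8) with
$$
\mu_j=rv_j/\sigma,\qquad m_j=\lceil\log_2(2\theta)\rceil(L-\ell+1).
$$
By (2), the Cauchy–Schwarz inequality and $\theta<B$,
$$
\sum_j\mu_j^22^{-m_j}\le C\epsilon^2\sum_{\ell\le L}2^{\ell-L}\le C\epsilon^2, \tag{9}
$$
$$
\sum_jm_j|\mu_j|\le C\epsilon\,\theta^{L/2}\sum_{\ell\le L}(L-\ell+1)(B/\theta)^{\ell/2}\le C\epsilon B^{L/2}\le C\epsilon s. \tag{10}
$$

Under hypothesis $h\in\{0,1\}$, draw $T_j^h\sim\pi_j^h$ independently. Set $\beta_J=\sigma T^h/\sqrt n$ and $\beta_i=hr/\sqrt n$, and set all other coefficients to zero. Note that $r\le C\epsilon s$. By (8), (10) and Markov's inequality, with probability at least $1-C\epsilon$ we have $\|\beta_J\|_0<s$ and $\|\beta\|_1\le s/\sqrt n\le1$. On this event the parameter belongs to $\Theta$.

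**Comparing the mixtures.** Condition on $Z\in\mathcal A$ and write $T_Z=Z\Gamma/\sqrt n$. Since $\sigma\|(T_Z)_J\|\le1$, we may write $\xi=\sigma(T_Z)_Jg+\xi'$, where $g$ is standard normal and $\xi'$ is an independent Gaussian vector. Under $h=1$,
$$
Y=r(T_Z)_i+\sigma(T_Z)_J(T^1+g)+\xi'.
$$
By (8), (9) and tensorization of $\chi^2$, replacing $T^1+g$ by $T^0+\mu+g$ changes this law by at most $C\epsilon$ in total variation. After the replacement,
$$
Y=rT_Zv+\sigma(T_Z)_JT^0+\xi ,
$$
which is the null mixture shifted by $rT_Zv$. Removing the shift costs at most $r\|T_Zv\|/2$, whose expectation is at most $r\sqrt M\|\Gamma v\|/2\le C\epsilon$.

The two worst-case error probabilities of any test at separation $r/\sqrt n$ therefore sum to at least $0.95-C\epsilon$. For small $\epsilon$ this exceeds $2\alpha$. $\square$

### 6.3 Proof of Theorem 1

**Part (a).** Let $J=J_\lambda$ and $A\subseteq\partial J$, and let $F$ be the set of genes in $J$ adjacent to $A$. Removing $F$ from $J$ removes $A$ from $\partial J$. Optimality of $J$ thus gives $|F|\ge\lambda|A|$.

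Hence Lemma 1 applies to the submatrix with rows $\partial J$ and columns $J$, which has at most $p$ rows. Lemma 1(a) and Lemma 2 give the result, since $\theta^{L_s/2}\ge s^{\log\theta/\log B}$. Only the columns in $J$ were used, so deleting other genes is harmless.

**Part (b), size.** Each entry of $\check\Gamma-\Gamma$ is an average of centered products of Gaussian variables with bounded variances. By Bernstein's exponential inequality and (A3), with probability at least $1-\alpha/8$,
$$
\max_{a,j}|\check\Gamma_{aj}-\Gamma_{aj}|\le C\sqrt{\log(pq)/n}<1/(2M). \tag{11}
$$
On this event $\hat\Gamma=\Gamma^\circ$, the restriction of $\check\Gamma$ to the true support. The columns of $\Gamma^\circ$ satisfy $\mathbb E\|\Gamma_j^\circ-\Gamma_j\|^2\le C/n$. We have the identity
$$
\hat\beta_i-\beta_i=\hat w^\top(\hat\gamma-\Gamma\beta)+\hat w^\top(\Gamma-\hat\Gamma)\beta+(\mathbf 1_i-\hat\Gamma^\top\hat w)^\top(\tilde\beta-\beta).
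$$
We bound the three terms in turn.

- Given the first half of the sample, the first term is centered with variance at most $C\|\hat w\|^2/n$.
- On (11), the second is at most $\|\hat w\|\sum_j|\beta_j|\,\|\Gamma_j^\circ-\Gamma_j\|$ in modulus. This sum has expectation at most $C/\sqrt n$.
- On the event in (B2), the third is at most $\hat\sigma_i/\sqrt n$ in modulus.

Since $\|\hat w\|\le\hat\sigma_i$, for large $C_1$ we obtain
$$
|\hat\beta_i-\beta_i|\le C_1\hat\sigma_i/\sqrt n \tag{12}
$$
together with (11), with probability at least $1-3\alpha/4$. This controls the size.

**Part (b), power.** Let $J=J_{1/\lambda}$. For any set $F$ of genes outside $J$, comparing $J$ with $J\cup F$ gives $|\partial F\setminus\partial J|\ge\lambda|F|$.

Apply Lemma 1(b), with $d$ and $K$ interchanged, to the submatrix of $\Gamma^\top$ formed by the genes outside $J$ and the markers outside $\partial J$. These markers have no neighbor in $J$. Extending $w$ by zero, including on any deleted markers, gives
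$$
\|w\|^2+t\|\Gamma^\top w-\mathbf 1_i\|^2\le C .
$$
Every marker in the support of $w$ has degree at most $K$. Therefore
$$
\mathbb E\|(\Gamma^\circ-\Gamma)^\top w\|^2\le\frac Cn\sum_j\|w_{\partial\{j\}}\|^2\le \frac{CK\|w\|^2}{n}.
$$
Since $t\le n$, evaluating the objective at $w$ shows that $\hat\sigma_i\le C_2$ on (11), outside a further event of probability $\alpha/4$. By (12), the test has power at least $1-\alpha$ when $|\beta_i|>2C_1C_2/\sqrt n$. $\square$

### 6.4 Proof of Theorem 2

Put $u=d-1$, $k=K-1$, $\theta=k/u$ and $L=L_s$. Counting edges gives $p/q=K/d$. By changing signs of rows and columns, we may assume that all entries on the tree are $+1$.

**Lower bounds.** The case $K<d$ follows from (7).

For $K>d$, set $v_j=(-k)^{-\ell}$ on levels $\ell\le L$. Then $\|v_{(\ell)}\|^2\le2\theta^{-\ell}$ and $\|\Gamma v\|^2=d\theta^{-L}$. Lemma 2 gives $\sqrt n\rho_i\ge cs^\tau$.

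For $K=d$, let $r$ be the largest integer such that levels $0,\dots,r$ contain at most $\sqrt s$ genes. Then $r+1\asymp\log s$. On these levels set
$$
v_j=(-k)^{-\ell}\{1-\ell/(r+1)\}.
$$
Level $\ell\le r$ has $dk^{2\ell}$ markers, each with $|(\Gamma v)_a|=k^{-\ell}/(r+1)$. Hence $\|\Gamma v\|^2=d/(r+1)$. For small $c$, the vector $\beta=c\sqrt{(r+1)/n}\,v$ is admissible and satisfies the condition in (7).

**Reduction to a sequence model.** Let $m=\Sigma_Z^{1/2}\Gamma\beta$ and $\sigma_Y^2=\operatorname{Var}(Y_1)\le C$. Gaussian conditioning gives
$$
\Sigma_Z^{-1/2}Z^\top Y/\|Y\|\ \big|\ Y\ \sim\ N\big(m\|Y\|/\sigma_Y^2,\ I-mm^\top/\sigma_Y^2\big).
$$
The covariance has square root $I-\psi mm^\top$ for some $0\le\psi\le\sigma_Y^{-2}$. We may therefore represent $W$ as
$$
W=\Gamma b+g,\qquad g\sim N(0,I),\qquad b=\kappa\beta,\qquad
\kappa=M^{-1/2}\big(\|Y\|/\sigma_Y^2-\psi\,m^\top g_0\big),
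$$
where $g_0$ is standard normal and $g=M^{-1/2}(\Sigma_Z^{-1/2}g_0+g')$.

We have $\|m\|\le\sigma_Y$ and $\|Y\|^2/\sigma_Y^2\sim\chi_n^2$. Thus $\kappa\ge c\sqrt n$ with probability at least $1-\alpha/4$.

The scalar $\kappa$ may depend on $g$. For this reason, we bound $\Delta_j=\hat b_j-b_j$ by quantities that depend only on $g$ and $S=\operatorname{supp}(\beta)$. On (11), $\operatorname{sign}(\hat\Gamma)=\Gamma$, so it suffices to analyze the recursion with the true matrix. For a marker $a$ with parent $j$,
$$
R_a=b_j+g_a-\sum_{j'\text{ child of }a}\Delta_{j'}. \tag{13}
$$

**Median levels without signal.** Let $\Delta_j^0$ be the output of the recursion when $b=0$. On each level these variables are independent and symmetric. We show by induction from level $L+H$ that $\mathbb E(\Delta_j^0)^2\le1$.

The three inputs to the median are independent, with second moments at most $K$. The median exceeds $x$ in modulus only if two inputs do, which has probability at most $3K^2/x^4$. After soft-thresholding,
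$$
\mathbb E(\Delta_j^0)^2\le\int_0^\infty\frac{6K^2x}{(K+x)^4}\,dx=1 .
$$

**Median levels with signal.** Let $s_j$ count the elements of $S$ among $j$ and its descendants down to level $L+H$. If $s_j=0$, then $\Delta_j=\Delta_j^0$.

We claim that a gene on level $L+H-h$, with $0\le h\le H$ and $1\le s_j<2^h$, satisfies
$$
|\Delta_j|\le F_j(g,S),\qquad \mathbb EF_j\le9Ks_j .
$$
The claim is vacuous for $h=0$. For $h\ge1$, among the three markers used at $j$, ignore one having the most elements of $S$ below it. Each of the other two has at most $s_j/2<2^{h-1}$ such elements, and together they have at most $2s_j/3$.

A median of three numbers lies between any two of them, and thresholding moves it by at most $K$. By (13),
$$
|\Delta_j|\le K+\sum_{\text{two remaining }a}\Big(|g_a|+\sum_{j'\text{ child of }a}|\Delta_{j'}|\Big).
$$
Define $F_j$ by replacing each $|\Delta_{j'}|$ with $|\Delta_{j'}^0|$ if $s_{j'}=0$, and with $F_{j'}$ otherwise. Then
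$$
\mathbb EF_j\le3K+9K\cdot 2s_j/3\le9Ks_j ,
$$
which proves the claim.

Since $s<2^H$, the claim covers every gene on level $L$ with $s_j\ge1$. The averaging stage uses $B^L\ge s^2$ genes on that level. The sum of their errors is bounded in modulus by
$$
\Big|\sum_{j:\,s_j=0}\Delta_j^0\Big|+\sum_{j:\,s_j\ge1}F_j ,
$$
whose expectation is at most $B^{L/2}+9Ks\le10KB^{L/2}$.

**Averaging levels.** Iterating (13) over the vertices used gives
$$
\Delta_i=\sum_{\ell<L}(-1)^\ell u^{-\ell-1}\sum_{a\text{ on level }\ell}g_a+(-u)^{-L}\sum_{j\text{ on level }L}\Delta_j .
$$
The recursion uses $uB^\ell$ markers on level $\ell$, so the first term has variance $u^{-1}\sum_{\ell<L}\theta^\ell$. Also $u^{-L}B^{L/2}=\theta^{L/2}$. Hence $|\Delta_i|$ is bounded by a function of $(g,S)$ with expectation at most $11K\sqrt{\mathcal V}$.

By Markov's inequality, $|\Delta_i|$ exceeds the critical value with probability at most $\alpha/4$. Adding the failure probabilities for (11) and for $\kappa\ge c\sqrt n$, we obtain size at most $\alpha$, and power at least $1-\alpha$ when $|\beta_i|\ge C\sqrt{\mathcal V/n}$. Finally, $\mathcal V$ is of order $1$, $\log s$ or $s^{2\tau}$ in the three cases. $\square$

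### 6.5 Proof of Theorem 3

The following properties hold with probability tending to one.

**(i) Small sets expand.** For some $\zeta>0$, every set $S$ of at most $\zeta q$ genes has $|\partial S|\ge(d-5/4)|S|$. Indeed, a violating set of size $m$ makes more than $5m/4$ repeated marker choices. Such a set exists with probability at most
$$
\binom pm2^{dm}\{dm/(q-d)\}^{5m/4}\le\{C(m/q)^{1/4}\}^m .
$$
For small $\zeta$, the sum over $1\le m\le\zeta q$ tends to zero. It follows also that every larger set has at least $\zeta q$ neighbors.

**(ii) High degrees are rare.** Markers of degree above a fixed $K$ carry at most $\epsilon_Kp$ edges, where $\epsilon_K\to0$ as $K\to\infty$. This is the law of large numbers for the binomial marker degrees.

**(iii) Short cycles are rare.** In any subnetwork with marker degrees at most $K$, all but $o(p)$ genes are tree-like to depth $c_K\log p$. Indeed, the expected number of cycles of length at most $2r$ is at most $C^r$. In such a subnetwork, each of these cycles lies within distance $r$ of at most $2r(d+K)^{r+1}$ vertices.

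We also use a sprinkling argument. Given a set of at least $\zeta q$ markers, add $\lfloor\epsilon q\rfloor$ independent genes. With probability tending to one, at least $\epsilon\zeta^dq/4$ of them have all their markers in that set.

**Part (a).** Choose $\epsilon>0$ with $\phi+\epsilon<\phi_d$. Choose $\lambda_0\in(1,7/4)$ so that $(\lambda_0-1)p<\epsilon\zeta^dq/4$ for large $q$.

Suppose some set $S$ has $|\partial S|<\lambda_0|S|$. By (i), $|\partial S|\ge\zeta q$. Sprinkling then produces, with conditional probability tending to one, a set with more genes than neighbors. By the matching theorem this has vanishing probability. Hence, with probability tending to one, $|\partial S|\ge\lambda_0|S|$ for all $S$.

Delete the markers of degree above $K$ and put $\lambda=(1+\lambda_0)/2$. In the resulting network, $J=J_{1/\lambda}$ satisfies
$$
\lambda|J|\ge|\partial J|\ge\lambda_0|J|-\epsilon_Kp .
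$$
Thus $|J|\le\delta p/3$ for a sufficiently large fixed $K$.

It remains to supply a pilot. Let $\tilde\beta$ minimize $\|\hat\gamma-\hat\Gamma b\|_\infty$ subject to $\|b\|_0\le s$ and $\|b\|_1\le1$, and put $h=\tilde\beta-\beta$. By (11) and the analogous bound for $\hat\gamma$, with probability at least $1-\alpha/4$,
$$
\|\Gamma h\|_\infty\le C\sqrt{\log p/n},\qquad\text{and hence}\qquad \|\Gamma h\|_1\le Cs\sqrt{\log p/n}.
$$

Let $S$ be the support of $h$, so that $|S|\le2s\le\zeta q$. By (i), at least $2|\partial S|-d|S|\ge|S|/2$ markers have exactly one neighbor in $S$. The set $S_1$ of these neighbors has at least $|S|/(2d)$ elements, and
$$
\|h_{S_1}\|_1\le M\|\Gamma h\|_1,\qquad \|\Gamma(h-h_{S_1})\|_1\le(1+dM^2)\|\Gamma h\|_1 .
$$
Repeating this step $O(\log s)$ times exhausts $S$ and gives $\|h\|_1\le s^C\|\Gamma h\|_1$.

Thus (B2) holds with $t=\min(n,Cs^C\log p)$, using the zero pilot when $t=n$. Fix $\theta\in(1,\lambda)$. For $s\le p^c$ with $c$ small, (iii) covers the depth $\lceil\log t/\log\theta\rceil$. Theorem 1(b), applied with $\delta/3$, completes the proof of (a).

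**Part (b).** Fix $\phi'\in(\phi_d,\phi)$. By the matching theorem and Hall's theorem, with probability tending to one the first $\lfloor\phi'q\rfloor$ genes contain a set $S$ with $|\partial S|<|S|$. By (i), $|\partial S|\ge\zeta q$. Sprinkling with the remaining genes gives a set $S'$ with
$$
|S'|-|\partial S'|\ge c_1q
$$
for a constant $c_1>0$.

Delete all genes adjacent to a marker of degree above $K$. By (ii), for large fixed $K$ this removes at most $c_1q/2$ genes. With $\lambda=1+c_1/4$, the maximum of $|J|-\lambda|\partial J|$ in the remaining network is at least $c_1q/4$. Hence $|J_\lambda|\ge c_1q/4$.

For $s\le p^c$ with $c$ small, (iii) covers the depth $L_s$. Apply Theorem 1(a) with a small $\delta$ and any $\theta\in(1,\min(\lambda,B))$. This gives the assertion with $\tau'=\log\theta/\log B$. $\square$

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

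Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *Journal of Econometrics* 228. arXiv:1712.08102.

Bordenave, C., Lelarge, M. and Salez, J. (2011). The rank of diluted random graphs. *Annals of Probability* 39.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chandar, V., Shah, D. and Wornell, G. W. (2010). A simple message-passing algorithm for compressed sensing. arXiv:1001.4110.

Charikar, M., Chen, K. and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*.

Dulmage, A. L. and Mendelsohn, N. S. (1958). Coverings of bipartite graphs. *Canadian Journal of Mathematics* 10.

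Fountoulakis, N. and Panagiotou, K. (2012). Sharp load thresholds for cuckoo hashing. *Random Structures & Algorithms* 41.

Frieze, A. and Melsted, P. (2012). Maximum matchings in random bipartite graphs and the space utilization of cuckoo hash tables. *Random Structures & Algorithms* 41.

Gautier, E. and Rose, C. (2011, later revised). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454. Earlier version by Gautier, E. and Tsybakov, A. B., arXiv:1812.11330.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217.

Guruswami, V., Manohar, P. and Mosheiff, J. (2021). $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.

Hajek, B. (1990). Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory* 36.

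Huang, H., Rudelson, M. and Tikhomirov, K. (2026). Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384.

Huang, S., Pfister, N. and Bowden, J. (2024). Sparse causal effect estimation using two-sample summary statistics in the presence of unmeasured confounding. arXiv:2410.12300.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association* 110.

Lu, J. and Li, H. (2019). Hypothesis testing in high-dimensional instrumental variables regression with an application to genomics data. arXiv:1910.09628.

Pfister, N. and Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. arXiv:2203.09380.

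Weiss, Y. and Freeman, W. T. (2001). Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Computation* 13.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* 76.
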